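\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[numbers,square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\hsic}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Tr}{Tr}

\title{A Short Existence Proof for Monotone Kernel Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Wu, Masoomi, Gretton and Dy that a Kernel Dependence Network has weights and bandwidths for which the Hilbert Schmidt Independence Criterion (HSIC) rises strictly, layer by layer, to its global optimum. The proof needs no estimate of HSIC. Exact Gaussian features of distinct points are linearly independent, so the next layer can place the samples anywhere, even with orthonormal weights. The value of HSIC can then be prescribed. We assume only that the optimum is positive and that some first layer exceeds the initial value, and both conditions are necessary. A second short argument treats the closed-form weights of the authors' full paper, for distinct samples, a tunable Gaussian input, and their sign condition on the labels.
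\end{abstract}

\section{Network Model}
Let $x_1,\dots,x_n\in\R^d$ be samples from $\tau$ nonempty classes, and let their one-hot labels $y_i$ be the rows of $Y\in\R^{n\times\tau}$. We write $\cX$ for the set of distinct samples, $\cS$ for the ordered pairs $(i,j)$ with $y_i=y_j$, and $\cS^c$ for the remaining pairs. With $p=\frac1n\sum_i y_i$ and $H=I-\frac1n\mathbf{1}\mathbf{1}^T$, the centered label kernel $\Gamma=HYY^TH$ satisfies
\begin{equation}
    \Gamma_{i,j}=\langle y_i-p,\;y_j-p\rangle
    \qquad\text{and}\qquad
    \sum_{i,j}\Gamma_{i,j}=0.
    \label{eq:gamma}
\end{equation}

We work with the Kernel Dependence Network of \citet{wu2020}. Its activation is the feature map $\psi_\sigma$ into the reproducing kernel Hilbert space (RKHS) of a Gaussian kernel, so that $\langle\psi_\sigma(z),\psi_\sigma(z')\rangle=\exp\{-\|z-z'\|^2/2\sigma^2\}$. The $l^{th}$ layer is
\begin{equation}
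    \phi_l(r)=\psi_{\sigma_l}(W_l^Tr),
    \qquad W_l^TW_l=I,\quad \sigma_l>0.
    \label{eq:layer}
\end{equation}
Here $W_l$ has finitely many columns, which lie in the input space of the layer, and $W_l^Tr$ lists their inner products with $r$. As in \cite{wu2020}, the number of columns is not fixed in advance. We allow two kinds of network input: the \textit{raw input} $x_i$, and the \textit{Gaussian input} $\psi_{\sigma_0}(x_i)$, with which the first layer receives RKHS features like every other layer.

The compositions $\phi_{l^\circ}=\phi_l\circ\dots\circ\phi_1$ form the \textit{Kernel Sequence}. If $K_l$ is the Gram matrix of the $n$ outputs of $\phi_{l^\circ}$, their unnormalized HSIC \cite{gretton2005} with the labels is
\begin{equation}
    \hsic_l=\Tr(\Gamma K_l).
\end{equation}
These values form the \textit{$\hsic$-Sequence}. The global optimum $\hsic^*$ is the supremum of $\hsic_l$ over all networks of all depths, and $\hsic_1^*\le\hsic^*$ is the supremum over networks with one layer. Both are finite because the entries of $K_l$ lie in $(0,1]$.

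\section{Theoretical Origin of Monotone Kernel Sequences}
\textbf{Background and Notations. }
We call any map $f:\cX\to\R^q$, $q\ge1$, a \textit{placement}, and define its value as
\begin{equation}
    h(f)=\sum_{i,j}\Gamma_{i,j}\,e^{-\|f(x_i)-f(x_j)\|^2/2}.
    \label{eq:value}
\end{equation}
If the sample $x$ enters layer $l$ as $r_x$, the placement of that layer is $f_l(x)=W_l^Tr_x/\sigma_l$. Then $\hsic_l=h(f_l)$, so the question is which placements a layer can produce. A layer that receives Gaussian features of distinct points can produce all of them. Moreover, shrinking an injective placement moves its value continuously to $0$ while keeping the samples distinct for the next layer. These two observations give the following theorem, proved in App.~\ref{app:main}. Parts I and II are Thm.~1 of \cite{wu2020}.

\begin{theorem}
\label{thm:main}
Suppose $\hsic^*>0$. For any $\hsic_0<\hsic_1^*$, there are weights $W_l$ with $W_l^TW_l=I$ and bandwidths $\sigma_l$, $l\ge1$, whose $\hsic$-Sequence satisfies
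\begin{enumerate}[label=\Roman*.]
    \item $\lim_{L\to\infty}\hsic_L=\hsic^*$,
    \item $\hsic_l>\hsic_{l-1}$ for all $l\ge1$.
\end{enumerate}
More generally, every sequence $\{t_l\}_{l\ge1}$ in $(0,\hsic^*)$ with $t_1<\hsic_1^*$ is the $\hsic$-Sequence of such a network. For a Gaussian input of any bandwidth, $\hsic_1^*=\hsic^*$, so every $\hsic_0<\hsic^*$ is allowed.
\end{theorem}

The two hypotheses are not written out in \cite{wu2020}, but the conclusion forces them. Indeed, II gives $\hsic_0<\hsic_1\le\hsic_1^*$. It also gives $\hsic^*\ge\hsic_2>\hsic_1\ge0$, since $\Gamma$ and $K_1$ are positive semidefinite. Thm.~\ref{thm:main} therefore covers every dataset and every $\hsic_0$ for which I and II can hold. Like the original, it is an existence statement about the exact feature map. It makes no claim about the spectral solver or the random features used in practice.

\medskip\noindent
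\textbf{On Earlier Work. }
The only earlier proof that we know of is the authors' own, which appears in their full paper \cite{wu2022}. It takes the class sums of the features as weights, derives a lower bound on $\hsic_l$, drives that bound to the optimum by successive limits in the bandwidths, and then builds a monotone sequence. Our proof removes the lower bound and its limits, and it meets the constraint $W_l^TW_l=I$ exactly, which class sums generally do not. Its tools are classical. The independence of Gaussian features belongs to radial basis interpolation \cite{micchelli1986}. Using independent features to fit arbitrary targets is the usual memorization argument, as in \citet{zhang2017}. Completing a contraction to an isometry is the dilation device of \citet{halmos1950}. The label placement below yields, in the limit, the ideal kernel of \citet{cristianini2001}, and \citet{duan2020} identify a similar target for the hidden layers of kernel networks.

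\medskip\noindent
\textbf{On the Global Optimum. }
In \cite{wu2022} the optimum is written as $\hsic_\cS=\sum_{(i,j)\in\cS}\Gamma_{i,j}$. To match this with our definition, suppose that $\tau\ge2$ and that equal samples have equal labels. Then $\Gamma_{i,j}>0$ on $\cS$. The \textit{label placement} $f(x_i)=sy_i$ has Gram matrix $e^{-s^2}\mathbf{1}\mathbf{1}^T+(1-e^{-s^2})YY^T$, so Eq.~\eqref{eq:gamma} gives
\begin{equation}
    h(f)=(1-e^{-s^2})\,\hsic_\cS.
    \label{eq:label}
\end{equation}
By Lemma~\ref{lem:place}, a second layer can produce this placement, and hence $\hsic^*\ge\hsic_\cS>0$. Both \cite{wu2020} and \cite{wu2022} work with the \textit{sign condition} that $\Gamma_{i,j}<0$ on $\cS^c$. Under it, every placement has $h(f)<\hsic_\cS$ term by term, so $\hsic^*=\hsic_\cS$. In particular, the HSIC of a Gaussian input is then always an admissible $\hsic_0$. The sign condition holds for two classes, where $\Gamma_{i,j}=-2p_1p_2$ on $\cS^c$, and for balanced classes, where $\Gamma_{i,j}=-1/\tau$. When it fails, Thm.~\ref{thm:main} still applies. By prescribing $t_l$, it also gives a sequence rising strictly to $\hsic_\cS$ from any $\hsic_0<\min(\hsic_1^*,\hsic_\cS)$.

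\medskip\noindent
\textbf{On Closed-Form Weights. }
The full paper \cite{wu2022} states a variant in which the columns of $W_l$ are the class sums of the layer inputs $r_j$,
\begin{equation}
    W_l=\sum_j r_j\,y_j^T,
    \label{eq:sums}
\end{equation}
up to a scalar that can be absorbed into $\sigma_l$. Orthonormality is dropped, and only the bandwidths remain free. Although Thm.~\ref{thm:main} does not need this variant, it too has a short proof, given in App.~\ref{app:sums}. Here we assume a Gaussian input and distinct samples, whereas the statement in \cite{wu2022} permits repeated samples with equal labels.

\begin{theorem}
\label{thm:sums}
Suppose that the samples are distinct, $\tau\ge2$, and the sign condition holds. For any $\hsic_0<\hsic^*$, there are bandwidths $\sigma_0,\sigma_1,\dots$ such that the network with Gaussian input $\psi_{\sigma_0}(x_i)$ and the weights of Eq.~\eqref{eq:sums} satisfies
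\begin{equation}
    0<\hsic^*-\hsic_l\le\tfrac12\,(\hsic^*-\hsic_{l-1})\qquad\forall\, l\ge1.
\end{equation}
In particular, I and II hold.
\end{theorem}

\section{Examples}
\textbf{An Explicit Network. }
Suppose that $\tau\ge2$, equal samples have equal labels, and the sign condition holds. Take a first layer with an injective placement and $\hsic_1=(1-\rho)\hsic^*$, where $0<\rho<1$. For $l\ge2$, use the label placement with $s^2=\log(l/\rho)$. Lemma~\ref{lem:place} produces it from the $|\cX|$ distinct features when $l=2$, and from the $\tau$ distinct features afterwards. Each of these layers has $\tau$ columns, and Eq.~\eqref{eq:label} gives $\hsic_l=(1-\rho/l)\hsic^*$.

\medskip\noindent
\textbf{The Initial Value. }
Can a raw input start from every $\hsic_0<\hsic^*$? It cannot. Take the samples $-1,0,1\in\R$, with the outer two in one class and the middle one in another. Then $\Gamma=\frac29vv^T$ for $v=(1,-2,1)^T$, and $\hsic^*=16/9$. Since $W_1=\pm1$, we have $\hsic_1=\frac29(6-8u+2u^4)$ with $u=e^{-1/2\sigma_1^2}\in(0,1)$. Thus $\hsic_1^*=4/3$, and II fails at $l=1$ for every $\hsic_0\ge4/3$.

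\medskip\noindent
\textbf{Unbalanced Classes. }
Is $\hsic_\cS$ always the optimum? It is not. For six distinct samples in classes of sizes $4,1,1$, Eq.~\eqref{eq:gamma} gives $\hsic_\cS=5$, while $\Gamma_{i,j}=1/6>0$ between the two singletons. Placing both singletons at one point and the large class at a distant point gives values tending to $16/3$. This is why Thm.~\ref{thm:main} is stated for the true supremum.

\appendix

\section{Proof of Theorem \ref{thm:main}}
\label{app:main}
We use one standard fact: \textit{the Gaussian features of distinct points $u_1,\dots,u_N$ are linearly independent}. In particular, the RKHS has infinite dimension. To verify it, suppose $\sum_k a_k\psi_\sigma(u_k)=0$ and choose $v$ such that the numbers $\lambda_k=e^{\langle v,u_k\rangle/\sigma^2}$ are distinct. Inner products with $\psi_\sigma(mv)$ for $m=0,\dots,N-1$ give the Vandermonde system $\sum_k a_ke^{-\|u_k\|^2/2\sigma^2}\lambda_k^m=0$, so every $a_k=0$.

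\begin{lemma}
\label{lem:place}
Let $r_1,\dots,r_N$ be the Gaussian features of distinct points. For any $z_1,\dots,z_N\in\R^q$, there are $W$ and $\sigma>0$ with $W^TW=I$ and $W^Tr_k/\sigma=z_k$ for all $k$.
\end{lemma}

\begin{proof}
By independence, there is an $A$ with $q$ columns in $V=\operatorname{span}\{r_k\}$ such that $A^Tr_k=z_k$ for all $k$. Choose $\sigma>0$ with $\sigma^2A^TA\preceq I$, choose $U$ with $q$ orthonormal columns in $V^\perp$, and set
\[
    W=\sigma A+U\,(I-\sigma^2A^TA)^{1/2}.
\]
Since $U^TA=0$ and $U^Tr_k=0$, we get $W^TW=I$ and $W^Tr_k=\sigma z_k$.
\end{proof}

\begin{lemma}
\label{lem:tune}
Let $\cF$ be either the set of all placements or the set of placements $x\mapsto W^Tx/\sigma$ with $W^TW=I$ and $\sigma>0$. If $0<t<\sup_{\cF}h$, then some injective $f\in\cF$ has $h(f)=t$.
\end{lemma}

\begin{proof}
Take $f\in\cF$ with $h(f)>t$. As $h$ is continuous, we may assume after a small perturbation that $f$ is injective. In the first case, move the points slightly. In the second, move the first column of $W$ off the finitely many hyperplanes $(x-x')^\perp$, $x\ne x'\in\cX$, and apply Gram--Schmidt, which is continuous and only rescales that column. For $s>0$, the placement $sf$ is injective and lies in $\cF$. As $s\to0$, we have $h(sf)\to\sum_{i,j}\Gamma_{i,j}=0$. By the intermediate value theorem, $h(sf)=t$ for some $s\in(0,1)$.
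\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Every $\hsic_l$ is the value of a placement, so $\hsic_1^*\le\hsic^*\le\sup_f h(f)$. With a Gaussian input, the first layer can produce every placement by Lemma~\ref{lem:place}, so the three are equal.

Let $t_l\in(0,\hsic^*)$ with $t_1<\hsic_1^*$. Lemma~\ref{lem:tune} gives injective placements $f_l$ with $h(f_l)=t_l$, where $f_1$ is the placement of a first layer. Once layer $l-1$ has the injective placement $f_{l-1}$, its outputs on $\cX$ are Gaussian features of distinct points. Lemma~\ref{lem:place} then supplies a layer $l$ with placement $f_l$. By induction, $\hsic_l=t_l$ for all $l\ge1$.

It remains to choose the $t_l$, for which we need $\hsic_1^*>0$. For a Gaussian input, this is the hypothesis $\hsic^*>0$. For a raw input, put $c_x=\sum_{i:\,x_i=x}(y_i-p)$, so that
\[
    h(f)=\sum_{x,x'\in\cX}\langle c_x,c_{x'}\rangle\, e^{-\|f(x)-f(x')\|^2/2}.
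\]
Since $\hsic^*>0$, some $c_x\ne0$. Taking $W_1=I$ and $\sigma_1\to0$ gives $\hsic_1\to\sum_x\|c_x\|^2>0$. We may therefore choose
\[
    \max(\hsic_0,0)<t_1<\hsic_1^*
    \qquad\text{and}\qquad
    t_l=\hsic^*-\frac{\hsic^*-t_1}{l}.
\]
This sequence starts above $\hsic_0$ and increases strictly to $\hsic^*$, which proves I and II.
\end{proof}

\section{Proof of Theorem \ref{thm:sums}}
\label{app:sums}
\begin{proof}
Let $K^*=YY^T$, $\gamma=\min_{i,j}|\Gamma_{i,j}|>0$, and $g_l=\hsic^*-\hsic_l$. By the sign condition, $\hsic^*=\hsic_\cS$, and for $l\ge1$,
\begin{equation}
    g_l=\sum_{i,j}|\Gamma_{i,j}|\,\big|(K_l-K^*)_{i,j}\big|>0.
    \label{eq:gap}
\end{equation}
The inequality is strict because $K_l$ is positive on $\cS^c$, where $K^*$ vanishes.

\textit{A small gap can be halved.}
Let $l\ge1$ and $g_l\le\gamma/5$. By Eq.~\eqref{eq:sums}, the vectors $z_i=W_{l+1}^Tr_i$ equal $\sum_j(K_l)_{i,j}\,y_j$. Replacing $K_l$ by $K^*$ in this sum gives $n_iy_i$, where $n_i$ is the size of the class of sample $i$. Hence Eq.~\eqref{eq:gap} gives $\|z_i-n_iy_i\|\le g_l/\gamma$. It follows that $\|z_i-z_j\|\le2g_l/\gamma$ on $\cS$, and $\|z_i-z_j\|\ge\sqrt2-2/5>1$ on $\cS^c$. Choosing $2\sigma_{l+1}^2=\sqrt{g_l}$ and using $1-e^{-a}\le a$, we obtain
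\[
    g_{l+1}\le\Big(4\gamma^{-2}g_l^{3/2}+e^{-1/\sqrt{g_l}}\Big)\sum_{i,j}|\Gamma_{i,j}|.
\]
The right side is $o(g_l)$ as $g_l\to0$. So there is an $\varepsilon\in(0,\gamma/5]$, depending only on $\Gamma$, such that $g_l\le\varepsilon$ implies $g_{l+1}\le g_l/2$.

\textit{The first gap can be made small.}
This step uses the small-bandwidth idea of \cite{wu2022}. Fix $\sigma_1$ with $e^{-1/\sigma_1^2}\hsic^*<\min(\varepsilon,g_0/2)$. As $\sigma_0\to0$, the Gram matrix of the input tends to $I$ because the samples are distinct. Thus $W_1^Tr_i\to y_i$, and Eq.~\eqref{eq:label} with $s=1/\sigma_1$ gives $g_1\to e^{-1/\sigma_1^2}\hsic^*$. For small $\sigma_0$ we therefore have $g_1<\min(\varepsilon,g_0/2)$, and the halving step applies at every later layer.
\end{proof}

\end{document}
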